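# The optimal growth of interactions in the log-Sobolev inequality for spin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spins on $\mathbb Z^d$ with values in a Carnot group. The phase, up to a bounded term, and the nearest-neighbour interaction are non-negative and radial, and remain non-decreasing after division by a small power of each radius. No upper bound on their growth is assumed. At weak coupling we prove that the Gibbs measure satisfies the log-Sobolev inequality if and only if its one-site marginal does, and we reduce this to an explicit condition on a function of one real variable. For the phase $|x|^p$, $p\ge2$, the condition holds for all interactions in this class that grow at most like $\exp(K|x|^{2p-2})$. We construct examples showing that $K$ cannot be replaced by any function tending to infinity. In these examples the inequality fails at every positive coupling, although the single-site measures satisfy it uniformly and, at weak coupling, the system is strongly mixing and has a uniform spectral gap.

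## 1. Introduction

The log-Sobolev inequality for a Gibbs measure gives hypercontractivity and exponential decay of entropy for the associated dynamics. For unbounded spins whose interaction has bounded mixed second derivatives it is well understood; see Zegarlinski [Z], Bodineau and Helffer [BH] and Ledoux [L]. For compact spins, Stroock and Zegarlinski [SZ] showed that its uniform version is equivalent to a mixing condition. Yoshida [Y] and Henderson and Menz [HM] proved such equivalences for unbounded spins with quadratic interactions.

Our starting point is the work of Konstantopoulos and Papageorgiou [KP] on interactions of higher order. They assume that the single-site measure without interactions satisfies the inequality. Their remaining assumptions on the potentials are mainly of two kinds. The first is structural: the radial derivatives of the phase $\phi$ and the interaction $V$ satisfy $t\phi'\ge k_0\phi$ and $t\partial_tV\ge k_0V$ ([KP, (2.5), (2.6)]). The second restricts growth: $\phi\ge|x|^p$ with $p\geq 2$, both $V$ and $\|\nabla V\|^2$ are $O(1+|x|^p+|y|^p)$, and the Hamiltonian is doubling ([KP, (2.5), (2.8)–(2.10)]). They deduce the inequality for the Gibbs measure at weak coupling. Their example is $(|x|+|y|)^r$ on the Heisenberg group, with $r\le(p+2)/2$.

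Related results also control the gradient of the interaction. Inglis and Papageorgiou [IP] bound $\|\nabla V\|^2$ by the phase. Bou Dagher, Qiu, Zegarlinski and Zhang [BQZZ] obtain spectral gap inequalities when the gradient is dominated by the weight in a U-bound. On the one-dimensional lattice, Papageorgiou [P1], [P2] reduces the log-Sobolev inequality to the same inequality for a five-site marginal. The closest statement to ours is [P2, Theorem 2.2], which gives an equivalence under a single-site hypothesis and the bound $\|\nabla V\|^2\le aV+b$.

The aim of this paper is to determine how far the growth restrictions can be relaxed. For radial potentials on Carnot groups we keep only the structural assumption, and we find a necessary and sufficient condition at weak coupling. It has three consequences.

* For the phase $|x|^p$, $p\ge2$, the optimal growth restriction on the interaction is $\exp(K|x|^{2p-2})$. No bound on derivatives is needed.
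* Beyond this rate, strong mixing, a uniform spectral gap and a uniform single-site log-Sobolev inequality together do not imply the inequality for the Gibbs measure.
* Within this class, the log-Sobolev inequality for the measure without interactions is neither sufficient nor necessary.

The reason for the exponential scale is that a large spin confines its neighbours to a small ball. This changes the law of the large spin by a power of the volume of that ball, so the effective potential it feels is of order $\log V$.

### 1.1 General framework

Write $i\sim j$ for neighbours in $\mathbb Z^d$, $d\ge1$. The spin space $\mathsf S$ carries a measure $dx$, a gradient $\nabla$ and a distance $|x|$ from the origin, described in Section 1.2. For finite $\Lambda\subset\mathbb Z^d$ and a boundary condition $\omega$, let $\mathbb E^{\Lambda,\omega}$ be the probability measure with density proportional to $e^{-H^{\Lambda,\omega}}$, where

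$$H^{\Lambda,\omega}=\sum_{i\in\Lambda}\big(\phi(|x_i|)+b(x_i)\big)+J\sum_{\{i,j\}\cap\Lambda\ne\emptyset,\ i\sim j}V(|x_i|,|x_j|).$$

Here $J>0$, each edge is counted once, and $x_j=\omega_j$ outside $\Lambda$. We usually omit $\omega$. We write $\operatorname{Var}_\Lambda$ for the variance under $\mathbb E^\Lambda$, and $\operatorname{Ent}_\Lambda F=\mathbb E^\Lambda[F\log(F/\mathbb E^\Lambda F)]$. For $\Lambda=\{i\}$ we write $\mathbb E^i$, $\operatorname{Var}_i$, $\operatorname{Ent}_i$. A Gibbs measure is a probability measure $\nu$ with $\nu\mathbb E^\Lambda=\nu$ for all finite $\Lambda$. The single-site measure without interactions is $\mu(dx)\propto e^{-\phi(|x|)-b(x)}dx$.

Test functions $f$ are bounded, Lipschitz, and depend on finitely many spins. Put $\|\nabla_\Lambda f\|^2=\sum_{i\in\Lambda}\|\nabla_if\|^2$, and omit $\Lambda$ when the sum is over all variables of integration. A measure $m$ satisfies the spectral gap inequality, respectively the log-Sobolev inequality, if for some $C$ and all test functions

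$$\operatorname{Var}_mf\le C\,m\|\nabla f\|^2,\qquad\text{respectively}\qquad \operatorname{Ent}_mf^2\le C\,m\|\nabla f\|^2 .$$

We use three standard facts; see [BGL, Chapter 5]. The entropy under a product measure is at most the sum of the averaged one-coordinate entropies. If two probability measures have a density ratio bounded above and below, their entropies are comparable (Holley–Stroock). Finally, by Rothaus' lemma, for every constant $a$,

$$\operatorname{Ent}_m(g+a)^2\le\operatorname{Ent}_mg^2+2\,m(g^2).\tag{1.1}$$

Constants $c,C>0$ may depend on the model, including $J$. Unless indicated, they do not depend on functions, sites, volumes or boundary conditions. The symbol $\asymp$ means comparability up to such constants.

### 1.2 Carnot groups

Throughout, $\mathsf S$ is a Carnot group, for instance $\mathbb R^n$ or the Heisenberg group. It is equipped with its horizontal gradient, Haar measure and Carnot–Carathéodory distance. Let $B(x,r)$ denote open balls, $B_r$ the ball about the identity, and $\langle f\rangle_D$ the Haar average over $D$.

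The space $\mathsf S$ is geodesic, and $\|\nabla f\|\le\operatorname{Lip}f$ almost everywhere. We normalize the measure so that every ball of radius $r$ has volume $r^Q$, where $Q$ is the homogeneous dimension. The only other geometric fact we need is the Sobolev–Poincaré inequality ([J], [HK]): there are $q>2$ and $C$ such that, for every ball $B$ of radius $r$ and every Lipschitz $f$,

$$\big\langle|f-\langle f\rangle_B|^q\big\rangle_B^{2/q}\le Cr^2\big\langle\|\nabla f\|^2\big\rangle_B.\tag{1.2}$$

In particular, (1.2) holds with $2$ in place of $q$.

## 2. Assumptions and main results

Fix $\kappa\in(0,1]$. Let $\mathcal A$ be the convex cone of continuous functions $h:[0,\infty)\to[0,\infty)$ such that $h(t)/t^\kappa$ is non-decreasing on $(0,\infty)$. For differentiable $h$ this is the condition $th'\ge\kappa h$ of [KP].

**Assumptions on the phase and the interaction.**

**(A1)** $\phi\in\mathcal A$, $\phi\not\equiv0$, and $b:\mathsf S\to\mathbb R$ is bounded and measurable.

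**(A2)** $V$ is continuous and symmetric, and $V(\cdot,u)\in\mathcal A$ for every $u\ge0$.

These are in force throughout. They imply that $V$ is non-decreasing in each variable and that $V(t,0)=0$. Terms depending on one spin only are to be included in the phase.

**The effective phase.** Let $\sigma(u)$ be the unique solution of

$$\phi(\sigma)+V(\sigma,u)=1,\tag{2.1}$$

and put $\sigma_0=\sigma(0)$. The function $\sigma$ is positive, continuous and non-increasing. It is the radius to which a spin of size $u$ confines its neighbours. Define

$$L(u)=Q\log\frac{\sigma_0}{\sigma(u)},\qquad\Phi(u)=\phi(u)+L(u).\tag{2.2}$$

For $k=0,1,2,\dots$, let $u_k$ be the smallest solution of $\Phi(u)=k$, and let $\ell_k=u_{k+1}-u_k$. We consider the two conditions

$$\sup_k\ell_k<\infty,\tag{2.3}$$

$$\sup_k k\,\ell_k^2<\infty.\tag{2.4}$$

They do not involve $J$. They are versions, for a monotone density, of the one-dimensional criteria of Muckenhoupt [M] and of Bobkov and Götze [BG].

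**Theorem 2.1.** *Assume (A1) and (A2). There is $J_0>0$ such that for $0<J\le J_0$ there is exactly one Gibbs measure $\nu$, and the following hold.*

*(a) $\nu$ satisfies the spectral gap inequality if and only if its one-site marginal does, and if and only if (2.3) holds.*

*(b) $\nu$ satisfies the log-Sobolev inequality if and only if its one-site marginal does, and if and only if (2.4) holds.*

*Conditions (2.3) and (2.4) remain necessary for every $J>0$ and every Gibbs measure. The number $J_0$ depends on the phase only through $\kappa$ and upper bounds for $\sigma_0$ and $\|b\|_\infty$.*

The next theorem identifies the optimal growth restriction.

**Theorem 2.2.** *Let $p\ge2$.*

*(a) Assume (A1), (A2), $\liminf_{t\to\infty}\phi(t)/t^p>0$, and, for some $K$,*

$$V(1,u)\le\exp\big(K(1+u^{2p-2})\big),\qquad u\ge0 .$$

*Then $\nu$ satisfies the log-Sobolev inequality for $0<J\le J_0$.*

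*(b) Let $\phi(t)=t^p$ and $b=0$, and let $\theta\ge0$ be any function with $\theta(t)\to\infty$ as $t\to\infty$. There is a smooth convex function $\psi$, equal to $t^2$ on $[0,1]$, with*

$$\psi(t)\le t^2\exp\big(\theta(t)\,t^{2p-2}\big),$$

*such that $V(t,u)=\psi(t)\psi(u)$ satisfies (A2) and has the following properties.*

1. *For every $J>0$, no Gibbs measure satisfies the log-Sobolev inequality.*
2. *For every $J>0$, the measures $\mathbb E^{\{i\},\omega}$ satisfy the log-Sobolev inequality uniformly in $\omega$.*
3. *For $0<J\le J_0$, the measures $\mathbb E^{\Lambda,\omega}$ satisfy the spectral gap inequality and the strong mixing estimate (6.1), uniformly in $\Lambda$ and $\omega$.*

For $\mathsf S=\mathbb R$ and $p=2$, the example in (b) has a Gaussian phase, and its Hamiltonian is smooth and uniformly convex in each spin separately.

### 2.1 Two explicit families

The first family is the example of [KP], now with an interaction of arbitrary order and on any Carnot group.

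**Theorem 2.3.** *(a) Let $p\ge2$, $r\ge2$ and $|c_0|<p$. For the phase $|x|^p+c_0|x|^{p-1}\cos|x|$ and the interaction $J(|x|+|y|)^r$, the Gibbs measure is unique and satisfies the log-Sobolev inequality for all sufficiently small $J>0$.*

*(b) Let $p,\alpha>0$, $\phi(t)=t^p$, $b=0$ and $V(t,u)=(e^{t^\alpha}-1)(e^{u^\alpha}-1)$. For $0<J\le J_0$, the Gibbs measure satisfies the spectral gap inequality if and only if $\max(p,\alpha)\ge1$. It satisfies the log-Sobolev inequality if and only if $\max(p,\alpha)\ge2$.*

Part (b) shows that a regularly growing interaction may exceed the threshold of Theorem 2.2. It also covers $p<2\le\alpha$. In that case $\mu$, which is the conditional law of a spin whose neighbours are at the origin, lacks Gaussian tails and so fails the log-Sobolev inequality, while $\nu$ satisfies it.

The paper is organized as follows. Sections 3 and 4 prove coercive inequalities in the spirit of the U-bounds of Hebisch and Zegarlinski [HZ] and of [KP, Lemma 3.1]. The main step is Proposition 4.1, in which a spin and its neighbours are moved together. Sections 5 and 6 pass from single sites to large volumes without differentiating $V$. Section 7 proves Theorem 2.1, and Section 8 proves Theorems 2.2 and 2.3.

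## 3. Coercive inequalities for the single-site space

In this section $h\in\mathcal A$ and $h\ge\phi$, and all constants are uniform in $h$. Let $m_h$ be the probability measure proportional to $e^{-h(|x|)-b(x)}dx$, and define $\tau=\tau_h\le\sigma_0$ by $h(\tau)=1$. Then $h(t)\le(t/\tau)^\kappa$ for $t\le\tau$, and $h(t)\ge(t/\tau)^\kappa$ for $t\ge\tau$. By scaling, for $R\ge\sigma_0$,

$$\int e^{-h(|x|)}dx\asymp\tau^Q,\qquad m_h(|x|\ge R)\le\varepsilon(R):=e^{1+2\|b\|_\infty}\int_{|y|\ge R/\sigma_0}e^{-|y|^\kappa}dy .\tag{3.1}$$

Fix $R_*\ge\sigma_0$ with $\varepsilon(R_*)\le1/2$. The same power bounds show that comparable functions $h$ have comparable $\tau_h$.

For a site $i$ put

$$h_i(t)=\phi(t)+J\sum_{j\sim i}V(t,|x_j|),\qquad H_i=h_i(|x_i|),\qquad\rho_i=\max_{j\sim i}|x_j| .$$

Then $\mathbb E^i=m_{h_i}$, and

$$h_i\asymp\phi+V(\cdot,\rho_i),\qquad\tau_{h_i}\asymp\sigma(\rho_i),\qquad\int e^{-h_i(|x|)}dx\asymp e^{-L(\rho_i)} .\tag{3.2}$$

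Given $\Lambda$ and $\omega$, let $\mu_i=m_h$ with $h=\phi+J\sum_{j\sim i,\,j\notin\Lambda}V(\cdot,|\omega_j|)$. Then, with a normalizing constant $\Xi\le1$,

$$\mathbb E^{\Lambda,\omega}(dx_\Lambda)=\frac1\Xi\prod_{\{i,j\}\subset\Lambda,\ i\sim j}e^{-JV(|x_i|,|x_j|)}\prod_{i\in\Lambda}\mu_i(dx_i).\tag{3.3}$$

The first lemma uses the standard chain-of-balls argument (see [HK]), with all balls placed closer to the origin than the starting point.

**Lemma 3.1.** *There is $K_0\ge1$, depending only on $\mathsf S$, such that for $0<R'<R\le2R'$ and every non-negative non-increasing function $w$ of $|x|$,*

$$\int_{B_R}f^2w\le K_0\int_{B_{R'}}f^2w+K_0(R-R')^2\int_{B_R}\|\nabla f\|^2w .$$

*Proof.* Let $\ell=R-R'\le R'$ and $R'\le|x|<R$. Let $\gamma$ be a unit-speed geodesic from $x$ to the identity. Put

$$s_0=\min(|x|,2\ell)\in[\ell,2\ell],\qquad s_n=2^{-n}s_0,\qquad D_n=B(\gamma(s_n),s_n).$$

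Then $D_{n+1}\subset D_n\subset B_{|x|}\cap B(x,2^{2-n}\ell)$. For either value of $s_0$, the ball $D'=B(\gamma(s_0),\ell)$ lies in $D_0\cap B_{R'}$.

Since $\langle f\rangle_{D_n}\to f(x)$, telescoping and (1.2) give

$$|f(x)-\langle f\rangle_{D'}|\le C\ell\sum_{n\ge0}2^{-n}\langle\|\nabla f\|^2\rangle_{D_n}^{1/2}.$$

On $D_0$ we have $w\ge w(x)$. By the Cauchy–Schwarz inequality and comparison of volumes,

$$f(x)^2w(x)\le C\langle f^2w\mathbf 1_{B_{R'}}\rangle_{B(x,4\ell)}+C\ell^2\sum_{n\ge0}2^{-n}\langle\|\nabla f\|^2w\mathbf 1_{B_R}\rangle_{B(x,2^{2-n}\ell)} .$$

Integrate over $B_R\setminus B_{R'}$ and use $\int_{\mathsf S}\langle F\rangle_{B(x,r)}dx=\int_{\mathsf S}F$. ∎

Fix once and for all an integer $A$ with $2K_0^{2d}e^{-A}\le1/4$. We shall sum Lemma 3.1 over level sets as follows. Suppose that non-negative sequences satisfy $a_k\le\frac14a_{k-1}+e_k$ and $W_k\le2W_{k-1}$ for $k>k_0$. Then

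$$\sum_{k\ge k_0}W_ka_k\le2W_{k_0}a_{k_0}+2\sum_{k>k_0}W_ke_k .\tag{3.4}$$

Indeed, every partial sum $\Sigma$ of the left side satisfies $\Sigma\le W_{k_0}a_{k_0}+\frac12\Sigma+\sum W_ke_k$.

**Lemma 3.2.** *Let $m=m_h$, and write $h$ for $h(|x|)$.*

*(a)* $\displaystyle m\Big(f^2\frac{h^2}{1+|x|^2}\Big)\le C\,m\|\nabla f\|^2+C\,m(f^2)$.

*(b) There is a number $\bar f$ with $\bar f^2\le C\,m(f^2)$ such that, for all $R\ge\tau$,*

$$m\big((f-\bar f)^2\mathbf 1_{B_R}\big)\le C\tau^{2\kappa}R^{2-2\kappa}\,m\|\nabla f\|^2 .$$

*(c) If $t\le M(1+h(t))$ for all $t$, then $\operatorname{Var}_mf\le CM^2\,m\|\nabla f\|^2$.*

*(d)* $\operatorname{Ent}_mf^2\le C\,m\|\nabla f\|^2+C\,m\big(f^2(1+h)\big)$.

*Proof.* Choose $k_0\ge3$ with $(1+1/k_0)^{1/\kappa}\le2$, and define $t_k$ by $h(t_k)=kA$. Since $h\in\mathcal A$, we have $\tau\le t_k\le\tau(kA)^{1/\kappa}$ and $(t_k/t_{k-1})^\kappa\le k/(k-1)$. Hence, for $k>k_0$,

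$$t_k\le2t_{k-1},\qquad t_k-t_{k-1}\le\frac{t_k}{\kappa k}.$$

Summing a geometric series gives

$$e^{-h-b}\asymp\sum_{k\ge k_0}e^{-kA}\mathbf 1_{B_{t_k}} .\tag{3.5}$$

By Lemma 3.1 with $w=1$, inequality (3.4) applies to

$$a_k=e^{-kA}\int_{B_{t_k}}f^2,\qquad e_k=C\,\frac{t_k^2}{k^2}\,e^{-kA}\int_{B_{t_k}}\|\nabla f\|^2 .$$

(a) Take $W_k=k^2/(1+t_k^2)$, so that $W_kt_k^2/k^2\le1$. The function $h^2/(1+|x|^2)$ is bounded on $B_{t_{k_0}}$ and is at most $CW_k$ on $B_{t_k}\setminus B_{t_{k-1}}$. The claim follows from (3.4) and (3.5).

(b), (c) Let $\bar f$ be the Haar average of $f$ over $B_{t_{k_0}}$. On this ball the density of $m$ is at least $c\tau^{-Q}$, so $\bar f^2\le C\,m(f^2)$. Apply (3.4) to $f-\bar f$ with $W_k=\mathbf 1_{k\le n}$, and bound $a_{k_0}$ by (1.2). This gives

$$m\big((f-\bar f)^2\mathbf 1_{B_{t_n}}\big)\le C\max_{k_0\le k\le n}(t_k/k)^2\;m\|\nabla f\|^2 .$$

For (b), take the least $n\ge k_0$ with $t_n\ge R$. Then $t_n\le CR$, and for $k\le n$ we get $t_k/k=t_k^{1-\kappa}\,t_k^\kappa/k\le CR^{1-\kappa}\tau^\kappa$. For (c), use $t_k/k\le CM$ and let $n\to\infty$.

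(d) By (3.5) we may replace $m$ by the mixture $\tilde m=\sum_{k\ge k_0}\pi_k\lambda_k$, where $\lambda_k$ is uniform on $B_{t_k}$ and $\pi_k\propto e^{-kA}t_k^Q$. The bounds on $t_k$ give $\pi_k\ge ce^{-kA}$. Since $\lambda_k(f^2)/\tilde m(f^2)\le1/\pi_k$,

$$\operatorname{Ent}_{\tilde m}f^2=\sum_k\pi_k\Big(\operatorname{Ent}_{\lambda_k}f^2+\lambda_k(f^2)\log\frac{\lambda_k(f^2)}{\tilde m(f^2)}\Big)\le\sum_k\pi_k\big(\operatorname{Ent}_{\lambda_k}f^2+Ck\,\lambda_k(f^2)\big).$$

If $\lambda_k(f^2)=1$, Jensen's inequality and (1.2) give

$$\operatorname{Ent}_{\lambda_k}f^2\le\frac2{q-2}\log\lambda_k|f|^q\le C\log\Big(C(1+t_k^2)\big(1+\lambda_k\|\nabla f\|^2\big)\Big)\le Ck+C\lambda_k\|\nabla f\|^2 .$$

The claim follows by homogeneity and the bound $\sum_{k\geq k_0}ke^{-kA}\mathbf 1_{B_{t_k}}\le C(1+h)e^{-h}$. ∎

## 4. A coercive inequality for a site and its neighbours

Let $S_i=\{i\}\cup\{j:j\sim i\}$ and $\chi_i=\mathbf 1_{\{|x_i|<\sigma_0\}}$. When $x_i$ is very close to the origin, it hardly affects the conditional laws of its neighbours. To make use of the term $L$ in $\Phi$, we move all the neighbours inwards and then let $x_i$ spread over the larger ball that has become available.

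**Proposition 4.1.** *(a) If (2.3) holds, then for every $\eta>0$ there is $R$ such that*

$$\mathbb E^{S_i}\big(f^2\chi_i\mathbf 1_{\{\rho_i\ge R\}}\big)\le C\,\mathbb E^{S_i}\|\nabla_{S_i}f\|^2+\eta\,\mathbb E^{S_i}f^2 .$$

*(b) If (2.4) holds, then*

$$\mathbb E^{S_i}\big(f^2\chi_iL(\rho_i)\big)\le C\,\mathbb E^{S_i}\|\nabla_{S_i}f\|^2+C\,\mathbb E^{S_i}f^2 .$$

*Proof.* Condition (2.3) holds in both cases. Write $x=x_i$, $y=(x_j)_{j\sim i}$ and $\rho=\rho_i$. No two neighbours of $i$ are adjacent. So, up to normalization and a bounded factor coming from $b$, the density of $\mathbb E^{S_i}$ is

$$P(x,y)=e^{-h_i(|x|)}\,e^{-\phi(\rho)}\,w(y),$$

where $-\log w$ is the sum of the boundary interactions and of

$$\sum_{j}\phi(|y_j|)-\phi(\rho)=\min_{j'}\sum_{j\ne j'}\phi(|y_j|).$$

In particular, $w$ is non-increasing in each $|y_j|$. Define

$$R_k=u_{kA},\qquad\sigma_k=\sigma(R_k),\qquad Y_k=\{y:\rho<R_k\},\qquad N_k=\{x:\sigma_k/2\le|x|<\sigma_k\}.$$

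Between $R_{k-1}$ and $R_k$, each of $\phi$ and $L$ increases by at most $A$. Hence $\sigma_k\le\sigma_{k-1}\le C\sigma_k$. By (2.2) and (3.2),

$$e^{-\phi(R_k)}\sigma_k^Q=\sigma_0^Qe^{-kA},\qquad P\asymp e^{-\phi(\rho)}w\quad\text{on }B_{\sigma_k}\times Y_k .\tag{4.1}$$

Since $R_k\to\infty$, condition (2.3) gives $k_0\ge1$ such that $R_k\le2R_{k-1}$ for $k>k_0$.

*Step 1: a recursion.* Put

$$a_k=e^{-kA}\int_{Y_k}\langle f(\cdot,y)^2\rangle_{N_k}\,w(y)\,dy .$$

Let $k>k_0$. For fixed $x$, apply Lemma 3.1 successively in the $2d$ variables $y_j$:

$$\int_{Y_k}f^2w\le K_0^{2d}\int_{Y_{k-1}}f^2w+C(R_k-R_{k-1})^2\int_{Y_k}\|\nabla_yf\|^2w .$$

The annuli $N_k$ and $N_{k-1}$ each occupy at least a fixed proportion of $B_{\sigma_{k-1}}$. So, for fixed $y$, (1.2) gives

$$\langle f^2\rangle_{N_k}\le2\langle f\rangle_{N_{k-1}}^2+2\big\langle(f-\langle f\rangle_{N_{k-1}})^2\big\rangle_{N_k}\le2\langle f^2\rangle_{N_{k-1}}+C\sigma_{k-1}^2\langle\|\nabla_xf\|^2\rangle_{B_{\sigma_{k-1}}}.$$

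Average the first inequality over $x\in N_k$ and insert the second. By the choice of $A$ and by (4.1), we obtain $a_k\le\frac14a_{k-1}+e_k$ with

$$e_k=C(R_k-R_{k-1})^2e^{-\phi(R_k)}\int_{N_k\times Y_k}\|\nabla f\|^2w+C\sigma_{k-1}^2e^{-\phi(R_{k-1})}\int_{B_{\sigma_{k-1}}\times Y_{k-1}}\|\nabla f\|^2w .$$

*Step 2: summing the errors.* Suppose that, for $k>k_0$, non-negative weights satisfy

$$W_k\le2W_{k-1},\qquad W_k(R_k-R_{k-1})^2\le C,\qquad W_k\le C(1+L(R_k)).\tag{4.2}$$

The last bound implies $W_k\sigma_{k-1}^2\le C\sigma_{k-1}$ and $W_k\sigma_k^{2\kappa}\le C$.

Fix $s>0$. For the indices with $s<\sigma_k\le2s$, (4.1) shows that $e^{-\phi(R_k)}\asymp s^{-Q}e^{-kA}$. A sum over any set of such indices is therefore at most a constant times its first term. Thus

$$\sum_{k:\ R_k>\rho,\ s<\sigma_k\le2s}e^{-\phi(R_k)}\le Ce^{-\phi(\rho)} .$$

Use this once with $s=|x|$, and once with $s=2^{-n}\sigma_0$, multiplying by $2s$ and summing over $n\ge1$. We get

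$$\sum_ke^{-\phi(R_k)}\mathbf 1_{N_k\times Y_k}+\sum_k\sigma_ke^{-\phi(R_k)}\mathbf 1_{B_{\sigma_k}\times Y_k}\le Ce^{-\phi(\rho)} .$$

The left side vanishes outside $\bigcup_kB_{\sigma_k}\times Y_k$, and on this set $e^{-\phi(\rho)}w\le CP$. Hence $\sum_{k>k_0}W_ke_k\le C\int\|\nabla f\|^2P$. Also $a_{k_0}\le C\int f^2P$. By (3.4),

$$\sum_{k\ge k_0}W_ka_k\le C\int\|\nabla f\|^2P+CW_{k_0}\int f^2P .\tag{4.3}$$

*Step 3: from $N_k$ to $B_{\sigma_0}$.* Fix $y\in Y_k\setminus Y_{k-1}$. Then $\tau_{h_i}\asymp\sigma_k$, so $\int e^{-h_i}dx\le C\operatorname{vol}(N_k)$. Also $e^{-h_i}\ge c$ on $N_k\subset B_{\sigma_0}$. With $\bar f$ as in Lemma 3.2(b), it follows that

$$\bar f^2\int e^{-h_i}dx\le C\int_{N_k}f^2dx+C\int_{B_{\sigma_0}}(f-\bar f)^2e^{-h_i}dx .$$

Lemma 3.2(b) with $R=\sigma_0$ now gives

$$\int_{B_{\sigma_0}}f^2e^{-h_i}dx\le C\int_{N_k}f^2dx+C\sigma_k^{2\kappa}\int\|\nabla_xf\|^2e^{-h_i}dx .$$

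Multiply by $W_ke^{-\phi(\rho)}w$, integrate over $Y_k\setminus Y_{k-1}$, and sum over $k$. On this set $e^{-\phi(\rho)}\le Ce^{-kA}\sigma_k^{-Q}$, so (4.3) yields

$$\sum_{k>k_0}W_k\int_{B_{\sigma_0}\times(Y_k\setminus Y_{k-1})}f^2P\le C\int\|\nabla f\|^2P+CW_{k_0}\int f^2P .$$

*Step 4: the weights.* For (a), take $W_k=\min(1,2^{k-n})$. By (2.3), these satisfy (4.2) uniformly in $n$. Take $R=R_n$ with $n$ large, so that $W_{k_0}=2^{k_0-n}$ is small.

For (b), take $W_k=A+L(R_k)\le(k+1)A$. Then $W_k\le W_{k-1}+A\le2W_{k-1}$, and (2.4) gives $R_k-R_{k-1}\le Ck^{-1/2}$. So (4.2) holds. Finally, $L(\rho)\le W_k$ on $Y_k$, and $L(\rho)\le C$ on $Y_{k_0}$. ∎

**Corollary 4.2.** *Let $j\sim i$.*

*(a) If (2.3) holds, then for every $\eta>0$,*

$$\mathbb E^{S_i}\operatorname{Var}_jf\le C_\eta\,\mathbb E^{S_i}\|\nabla_{S_i}f\|^2+\eta\operatorname{Var}_{S_i}f .$$

*(b) If (2.4) holds, then*

$$\mathbb E^{S_i}\big[f^2\big(H_j+L(|x_j|)\big)\big]\le C\,\mathbb E^{S_i}\|\nabla_{S_i}f\|^2+C\,\mathbb E^{S_i}f^2 .$$

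*Proof.* Since $\phi(\sigma_0)=1$ and $\phi+V(\cdot,u)\in\mathcal A$,

$$1+V(\sigma_0,u)\ge(\sigma_0/\sigma(u))^\kappa\ge1+\kappa L(u)/Q .$$

Consequently

$$h_j\ge c\,\Phi\qquad\text{whenever }\chi_i=0.\tag{4.4}$$

Summing the gaps $\ell_k$ shows that $t\le C(1+\Phi(t))$ under (2.3), and that $t^2\le C(1+\Phi(t))$ under (2.4).

(a) We may assume $\mathbb E^{S_i}f=0$. If $\chi_i=0$, then (4.4) and Lemma 3.2(c) give $\operatorname{Var}_jf\le C\,\mathbb E^j\|\nabla_jf\|^2$. If $\chi_i=1$, we use Lemma 3.2(b) and (3.1): for $R\ge\sigma_0$,

$$\operatorname{Var}_jf\le\mathbb E^j(f-\bar f)^2\le C_R\,\mathbb E^j\|\nabla_jf\|^2+2\,\mathbb E^j\big(f^2\mathbf 1_{\{|x_j|\ge R\}}\big)+C\varepsilon(R)\,\mathbb E^jf^2 .$$

The indicator $\chi_i$ does not depend on $x_j$, and $|x_j|\le\rho_i$. Integrate and apply Proposition 4.1(a) with $R$ large.

(b) Let $T=\chi_iL(\rho_i)$. By (4.4), $L(|x_j|)\le CH_j+T$. Since also $\phi(|x_j|)\le H_j$, we get $1+|x_j|^2\le C_1(1+H_j+T)$ for some $C_1$. Therefore

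$$H_j\le\frac{C_1}2\,\frac{H_j^2}{1+|x_j|^2}+\frac{1+|x_j|^2}{2C_1}\le\frac{C_1}2\,\frac{H_j^2}{1+|x_j|^2}+\frac{1+H_j+T}2 .$$

It follows that $H_j+L(|x_j|)\le C\big(1+T+H_j^2/(1+|x_j|^2)\big)$. Apply Proposition 4.1(b) and Lemma 3.2(a). ∎

## 5. Tensorization in finite volume

**Lemma 5.1.** *Let $J>0$ and let $\Lambda$ be finite. For bounded $f$ and bounded $F\ge0$,*

$$\operatorname{Var}_\Lambda f\le C_{\#\Lambda}\sum_{i\in\Lambda}\mathbb E^\Lambda\operatorname{Var}_if,\tag{5.1}$$

$$\operatorname{Ent}_\Lambda F\le\sum_{i\in\Lambda}\mathbb E^\Lambda\Big[\operatorname{Ent}_iF+F\big(H_i+L(\rho_i)+C\big)\Big].\tag{5.2}$$

*The constant in (5.1) depends on the cardinality $\#\Lambda$, but not on the boundary condition.*

*Proof.* For (5.1) we use Doeblin's argument. Enumerate $\Lambda=\{i_1,\dots,i_n\}$. The Markov kernel $T=(\mathbb E^{i_1}\cdots\mathbb E^{i_n})^2$ resamples the spins in two rounds and preserves $\mathbb E^\Lambda$.

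By (3.1), from any starting point the first round ends in $B_{R_*}^\Lambda$ with probability at least $2^{-n}$. While the other spins of $\Lambda$ lie in $B_{R_*}$, the conditional law at $i$ dominates $e^{-2dJV(R_*,R_*)}\mathbf 1_{B_{R_*}}\mu_i$, by (3.3). Hence

$$T=\beta\lambda+(1-\beta)T',$$

where $\lambda=\bigotimes_i\mu_i(\,\cdot\mid B_{R_*})$, $T'$ is a Markov kernel, and $\beta\in(0,1)$ depends only on $n$ and the model.

Suppose $\mathbb E^\Lambda f=0$. In $L^2(\mathbb E^\Lambda)$,

$$\|Tf\|_2^2=(1-\beta)^2\operatorname{Var}_\Lambda(T'f)\le(1-\beta)^2\,\mathbb E^\Lambda T'(f^2)\le(1-\beta)\|f\|_2^2 .$$

Each $\mathbb E^i$ is a contraction, so telescoping gives

$$\big(1-\sqrt{1-\beta}\big)\|f\|_2\le\|f-Tf\|_2\le2\sum_i\|f-\mathbb E^if\|_2 .$$

This implies (5.1).

For (5.2), assume $\mathbb E^\Lambda F=1$. Let $U$ be the interaction part of $H^\Lambda$, and let $U_i$ be the sum of its terms containing $x_i$. Then $0\le U\le\sum_iH_i$. Put

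$$z=\mu^{\otimes\Lambda}(e^{-U})\le1,\qquad z_i=\int e^{-U_i}\mu(dx_i),\qquad G=Fe^{-U}/z .$$

We have

$$\operatorname{Ent}_{\mu^{\otimes\Lambda}}G\ge\operatorname{Ent}_\Lambda F-\mathbb E^\Lambda(FU),\qquad\frac G{\int G\,\mu(dx_i)}=\frac F{\mathbb E^iF}\,\frac{e^{-U_i}}{z_i}.$$

Tensorization of entropy for $\mu^{\otimes\Lambda}$ therefore gives

$$\operatorname{Ent}_\Lambda F\le\mathbb E^\Lambda(FU)+\sum_i\mathbb E^\Lambda\big[\operatorname{Ent}_iF+F\log(1/z_i)\big].$$

By (3.2), $\log(1/z_i)\le L(\rho_i)+C$. ∎

## 6. Mixing and convergence to the Gibbs measure

This is the only section in which $J$ must be small. The methods are standard. They apply to arbitrarily large interactions because $V\ge0$ and the bound (3.1) is uniform.

**Lemma 6.1.** *There is $J_0>0$, with the dependence stated in Theorem 2.1, such that the following holds for $J\le J_0$. Let $X\subset\Lambda$ and $s\ge3$, and let $\omega,\omega'$ agree at all sites at lattice distance less than $s$ from $X$. Then, for every $F\ge0$ depending only on $x_X$,*

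$$\mathbb E^{\Lambda,\omega}F\le\exp\big(C\,\#X\,e^{-s}\big)\,\mathbb E^{\Lambda,\omega'}F .\tag{6.1}$$

*There is exactly one Gibbs measure $\nu$. For every bounded local $F$, $\mathbb E^\Lambda F\to\nu F$ uniformly as $\Lambda\uparrow\mathbb Z^d$.*

*Proof.* Let $D=\Lambda\setminus X$. Let $\Xi(\xi,\omega)$ be the constant in (3.3) for the volume $D$, with boundary condition $\xi$ on $X$ and $\omega$ outside $\Lambda$. The partition function of $D$ is $\Xi$ times the normalizing constants of the $\mu_i$, $i\in D$. Since $s\ge3$, each of these constants either does not depend on $\xi$ or is the same for $\omega$ and $\omega'$. The ratio of the two densities of $x_X$ is therefore proportional to $\Xi(\xi,\omega)/\Xi(\xi,\omega')$. It suffices to prove that, for all $\xi,\xi'$,

$$\Big|\log\frac{\Xi(\xi,\omega)\,\Xi(\xi',\omega')}{\Xi(\xi,\omega')\,\Xi(\xi',\omega)}\Big|\le C\,\#X\,e^{-s}.\tag{6.2}$$

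For an edge $e=\{i,j\}\subset D$, put $g_e=1-e^{-JV(|x_i|,|x_j|)}\in[0,1]$. A *polymer* is a non-empty connected set $\gamma$ of such edges, and two polymers *meet* if they share a site. Expanding $\prod_e(1-g_e)$ writes $\Xi$ as the sum, over families of pairwise non-meeting polymers, of the products of the weights

$$z(\gamma)=(-1)^{\#\gamma}\int\prod_{e\in\gamma}g_e\prod_i\mu_i(dx_i).$$

By (3.1), $\int g_e\,d\mu_i\,d\mu_j\le\delta:=2\varepsilon(R)+JV(R,R)$ for every $R\ge\sigma_0$. The edges of $\mathbb Z^d$ split into $2d$ matchings, so $\gamma$ contains at least $\#\gamma/(2d)$ disjoint edges. Hence $|z(\gamma)|\le\delta^{\#\gamma/(2d)}$ when $\delta\le1$.

Choose $R$, and then $J_0$, so that $4d^2e^2\delta^{1/(2d)}\le1/3$. At most $(2d)^{2n}$ polymers with $n$ edges contain a given site. So, for every $\gamma$,

$$\sum_{\gamma'\text{ meets }\gamma}|z(\gamma')|\,e^{2\#\gamma'}\le2\#\gamma\sum_{n\ge1}3^{-n}=\#\gamma .$$

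Under this condition the theorem of Kotecký and Preiss [KoP] gives $\log\Xi=\sum_{\mathcal C}\Theta(\mathcal C)$. The sum is over sets $\mathcal C$ of polymers with connected union, $\Theta(\mathcal C)$ depends only on the weights of the polymers in $\mathcal C$, and

$$\sum_{\mathcal C\text{ meets }\gamma}|\Theta(\mathcal C)|\exp\Big(\sum_{\gamma'\in\mathcal C}\#\gamma'\Big)\le\#\gamma .$$

A set $\mathcal C$ cancels in (6.2) unless its union contains both a neighbour of $X$ and a neighbour of a site where $\omega\ne\omega'$. It then has at least $s-2$ edges, and it meets one of at most $4d^2\#X$ one-edge polymers. This proves (6.2).

By (6.1) and consistency, the marginal of $\mathbb E^{\Lambda,\omega}$ on any finite set converges in total variation, uniformly in $\omega$, to a limit independent of $\omega$. These limits define a measure $\nu$. It is Gibbs because each $\mathbb E^\Lambda$ preserves bounded local functions. Uniform convergence gives uniqueness. ∎

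The next proof follows the quasi-factorization and bisection method of Cesi [C]; see also [BCC] and [DPP].

**Lemma 6.2.** *Let $J\le J_0$. There is a cube $\Delta=[-n_0,n_0]^d$ such that, for all finite $\Lambda$, bounded $f$ and bounded $F\ge0$,*

$$\operatorname{Ent}_\Lambda F\le C\sum_{z\in\Lambda}\mathbb E^\Lambda\operatorname{Ent}_{\Lambda\cap(z+\Delta)}F,\qquad\operatorname{Var}_\Lambda f\le C\sum_{i\in\Lambda}\mathbb E^\Lambda\operatorname{Var}_if .\tag{6.3}$$

*If $F$ and $f$ are also local, then*

$$\operatorname{Ent}_\nu F\le C\sum_{z}\nu\operatorname{Ent}_{z+\Delta}F,\qquad\operatorname{Var}_\nu f\le C\sum_i\nu\operatorname{Var}_if .\tag{6.4}$$

*Proof.* Let $D=D_1\cup D_2$, and suppose that $D\setminus D_1$ and $D\setminus D_2$ are at distance at least $s\ge3$. Put $\eta=\exp(C\,\#D\,e^{-s})-1$. By (6.1), under $\mathbb E^D$ the joint law of the spins in these two sets has a density within $\eta$ of $1$ with respect to the product of its marginals.

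Let $\mathbb E^DF=1$ and $F_a=\mathbb E^{D_a}F$ for $a=1,2$. By the preceding remark and Pinsker's inequality,

$$\mathbb E^D(F_1F_2)-1\le\eta\,\mathbb E^D|F_1-1|\;\mathbb E^D|F_2-1|\le2\eta\operatorname{Ent}_DF .$$

The variational formula for entropy then gives

$$\operatorname{Ent}_DF_1+\operatorname{Ent}_DF_2=\mathbb E^D\big(F\log(F_1F_2)\big)\le\operatorname{Ent}_DF+\log\mathbb E^D(F_1F_2)\le(1+2\eta)\operatorname{Ent}_DF .$$

Since $\mathbb E^D\operatorname{Ent}_{D_a}F=\operatorname{Ent}_DF-\operatorname{Ent}_DF_a$, we obtain

$$(1-2\eta)\operatorname{Ent}_DF\le\mathbb E^D\big(\operatorname{Ent}_{D_1}F+\operatorname{Ent}_{D_2}F\big).\tag{6.5}$$

Now fix $\Lambda$, $\omega$ and $F$. For $D\subset\Lambda$ put

$$\mathcal E(D)=\mathbb E^\Lambda\operatorname{Ent}_DF,\qquad\mathcal M(D)=\sum_{z\in D}\mathcal E\big(\Lambda\cap(z+\Delta)\big).$$

The set function $\mathcal E$ is increasing and $\mathcal M$ is additive. If $D$ lies in a cube of side $n_0$, then $\mathcal E(D)\le\mathcal M(D)$.

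Let $n\ge n_0$ and $s=\lfloor\sqrt{n/2}\rfloor$. Suppose that $D$ lies in a box with sides at most $3n/2$, in which one coordinate, say $z_1$, ranges over $\{1,\dots,m\}$ with $m>n$. For $k=1,\dots,s$, split $D$ into

$$D_1^k=D\cap\{z_1\le m-n+ks\},\qquad D_2^k=D\cap\{z_1>m-n+(k-1)s\}.$$

Both pieces have width at most $n$ in that direction, and the $s$ overlaps $D_1^k\cap D_2^k$ are disjoint. If $n_0$ is large, (6.5) applies with $\eta\le1/s\le1/4$. So, if all the pieces satisfy $\mathcal E\le\alpha\mathcal M$, averaging over $k$ gives

$$\mathcal E(D)\le\frac{1+1/s}{1-2/s}\,\alpha\,\mathcal M(D).$$

Treating the $d$ directions in turn, we pass from side $n$ to side $\lfloor3n/2\rfloor$ at the cost of a factor $(1+Cn^{-1/2})^d$. The product of these factors converges, which proves the first inequality in (6.3).

Taking $F=1+tf$ and $t\to0$ gives the same inequality for variances. Then (5.1) gives the second inequality in (6.3). For (6.4), integrate (6.3) against $\nu$, use that $D\mapsto\nu\operatorname{Ent}_DF$ is increasing, and let $\Lambda\uparrow\mathbb Z^d$ using Lemma 6.1. ∎

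## 7. The log-Sobolev inequality for the Gibbs measure

We now prove Theorem 2.1. Existence and uniqueness were shown in Lemma 6.1. Either inequality for $\nu$ passes to its one-site marginal. It remains to show that (2.3) and (2.4) are sufficient for $\nu$ and necessary for the marginal.

*Sufficiency of (2.3).* For a test function $f$, the sum $\Sigma=\sum_j\nu\operatorname{Var}_jf$ is finite. Apply Corollary 4.2(a) with $i=j+(1,0,\dots,0)$, sum over $j$, and use (5.1) on each $S_i$:

$$\Sigma\le C_\eta\,\nu\|\nabla f\|^2+\eta\sum_i\nu\operatorname{Var}_{S_i}f\le C_\eta\,\nu\|\nabla f\|^2+C\eta\,\Sigma .$$

For small $\eta$ this gives

$$\sum_j\nu\operatorname{Var}_jf\le C\,\nu\|\nabla f\|^2 .\tag{7.1}$$

With (6.4), this is the spectral gap inequality.

*Sufficiency of (2.4).* Condition (2.4) implies (2.3), so (7.1) holds. Let $D=z+\Delta$, and let $D'$ and $D''$ be the sets of sites within distance $1$ and $3$ of $D$, respectively. Put $g=f-\mathbb E^{D''}f$. Once the spins outside $D''$ are fixed, $g$ differs from $f$ by a constant.

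By (1.1), (5.2), Lemma 3.2(d) and the bound $L(\rho_i)\le\sum_{j\sim i}L(|x_j|)$,

$$\nu\operatorname{Ent}_Df^2\le\nu\operatorname{Ent}_Dg^2+2\nu(g^2)\le C\,\nu\|\nabla_Df\|^2+C\sum_{j\in D'}\nu\big[g^2\big(1+H_j+L(|x_j|)\big)\big].$$

If $j\in D'$ and $i\sim j$, then $S_i\subset D''$. Corollary 4.2(b) applied to $g$, followed by (5.1), therefore gives

$$\nu\operatorname{Ent}_Df^2\le C\,\nu\|\nabla_{D''}f\|^2+C\,\nu\operatorname{Var}_{D''}f\le C\sum_{j\in D''}\big(\nu\|\nabla_jf\|^2+\nu\operatorname{Var}_jf\big).$$

Each site belongs to a bounded number of the sets $D''$. Sum over $z$ and use (6.4) and (7.1) to obtain $\operatorname{Ent}_\nu f^2\le C\,\nu\|\nabla f\|^2$.

*Necessity.* Let $J>0$ be arbitrary, let $\nu$ be any Gibbs measure, and let $\nu_0$ be the law of $x_0$. We first show that

$$\nu_0(dx)\asymp e^{-\phi(|x|)-2dL(|x|)}\,dx .\tag{7.2}$$

Use (3.3) for the set $\Lambda$ of sites within distance $2$ of the origin. Here $\mu_i=\mu$ for $i\in S_0$. Restricting all spins to $B_{R_*}$ shows that $c\le\Xi\le1$.

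Keeping only the edges at the origin, we see that the density of $x_0$ with respect to $\mu$ is at most

$$C\Big(\int e^{-JV(|x_0|,|y|)}\mu(dy)\Big)^{2d}\le C\sigma(|x_0|)^{2dQ}.$$

For the lower bound, restrict the neighbours of the origin to $B_{\sigma(|x_0|)}$ and the spins at distance $2$ to $B_{R_*}$. All edge terms in (3.3) are then bounded below, so the density is at least $c\,\sigma(|x_0|)^{2dQ}$. Both bounds are uniform in $\omega$, and (7.2) follows.

For $k\ge1$ let

$$N=\{u_k\le|x|\le u_{k+1}\},\qquad f(x)=\operatorname{dist}\big(|x|,\ \mathbb R\setminus(u_k,u_{k+1})\big).$$

On $N$ the exponent in (7.2) varies by at most $2d$. The function $f$ is $1$-Lipschitz and supported in $N$. It is at least $\ell_k/4$ where $u_k+\ell_k/2\le|x|\le u_k+3\ell_k/4$, and this set has at least $2^{-Q-1}$ times the volume of $N$. Hence

$$\nu_0(f^2)\ge c\,\ell_k^2\,\nu_0(N),\qquad\nu_0\|\nabla f\|^2\le\nu_0(N).$$

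On $N$ we also have $\phi+2dL\ge\Phi\ge(k+\phi)/2$, so $\nu_0(N)\le Ce^{-k/2}$. By the Cauchy–Schwarz and Jensen inequalities,

$$\operatorname{Var}_{\nu_0}f\ge\big(1-\nu_0(N)\big)\nu_0(f^2),\qquad\operatorname{Ent}_{\nu_0}f^2\ge\nu_0(f^2)\log\frac1{\nu_0(N)} .$$

Thus, for all large $k$, the constant in the spectral gap inequality for $\nu_0$ is at least $c\,\ell_k^2$, and the constant in the log-Sobolev inequality is at least $c\,k\ell_k^2$. This completes the proof of Theorem 2.1. ∎

## 8. Examples

*Proof of Theorem 2.2(a).* If $\sigma(u)\le1$, then (2.1) gives $1\le\sigma(u)^\kappa\big(\phi(1)+V(1,u)\big)$. Hence $L(u)\le C(1+u^{2p-2})$ for all $u$.

Let $k$ be so large that $u_k\ge1$ and $\phi(u_k)\ge1$. Since $\phi(u_{k+1})\le\phi(u_k)+1$ and $\phi\in\mathcal A$, we have $(u_{k+1}/u_k)^\kappa\le1+1/\phi(u_k)$. So $\ell_k\le Cu_k/\phi(u_k)$, and

$$k\ell_k^2=\Phi(u_k)\,\ell_k^2\le C\Big(\frac{u_k^2}{\phi(u_k)}+\frac{u_k^{2p}}{\phi(u_k)^2}\Big)\le C .$$

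Thus (2.4) holds, and Theorem 2.1 applies. ∎

*Proof of Theorem 2.2(b).* Choose $a_1\ge1$ and $a_{n+1}\ge a_n+3$ such that $\theta\ge n$ on $[a_n,\infty)$. Put $\lambda_n=n\,a_n^{2p-2}$. Let $\lambda$ be a smooth non-decreasing function equal to $0$ on $[0,a_1]$ and to $\lambda_n$ on $[a_n+1,a_{n+1}]$. Then $\lambda(t)\le\theta(t)t^{2p-2}$. Define

$$\psi(t)=\int_0^t2s\,e^{\lambda(s)}\,ds .$$

This function is smooth and convex, equals $t^2$ on $[0,1]$, and is at most $t^2e^{\lambda(t)}$. Moreover $\psi(t)/t^2=\int_0^12se^{\lambda(ts)}ds$ is non-decreasing. So (A1) and (A2) hold with $\kappa=1$.

Here $\sigma\le\sigma_0=1$, and (2.1) reads $\sigma^p+\sigma^2\psi(u)=1$. Thus $(1+\psi(u))^{-1}\le\sigma(u)^2\le\psi(u)^{-1}$, and for $u\ge1$,

$$\Phi(u)=u^p+\tfrac Q2\log\psi(u)+O(1).$$

For $u\in[a_n+2,a_n+3]$ we have $\psi'(u)=2ue^{\lambda_n}$ and $\psi(u)\ge(u^2-(u-1)^2)e^{\lambda_n}\ge ue^{\lambda_n}$. So $0\le(\log\psi)'\le2$ there. Consider

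$$I_n=[\,a_n+2,\ a_n+2+a_n^{1-p}\,].$$

On $I_n$ the oscillation of $u^p$ is at most $p4^{p-1}$. Hence the oscillation of $\Phi$ on $I_n$ is bounded uniformly in $n$, while $\Phi\ge\frac Q2\lambda_n-C$ there.

For large $n$, the interval $I_n$ is therefore covered by a bounded number of intervals $[u_k,u_{k+1}]$, all with $k\ge c\lambda_n$. One of them has $\ell_k\ge c\,a_n^{1-p}$. For this $k$,

$$k\ell_k^2\ge c\,\lambda_n\,a_n^{2-2p}=c\,n .$$

So (2.4) fails, and property 1 follows from the necessity part of Theorem 2.1.

Every $h_i$ satisfies $h_i(t)\ge t^p$. Hence $t\le1+h_i(t)$, and Lemma 3.2(c) gives a uniform single-site spectral gap inequality. Together with (6.3) and Lemma 6.1, this proves property 3.

Also $1+t^2\le2+h_i(t)$, so $h_i\le2+h_i^2/(1+t^2)$. Parts (a) and (d) of Lemma 3.2 give

$$\operatorname{Ent}_ig^2\le C\,\mathbb E^i\|\nabla_ig\|^2+C\,\mathbb E^ig^2 .$$

Take $g=f-\mathbb E^if$, and use (1.1) and the single-site spectral gap inequality. This proves property 2. ∎

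*Proof of Theorem 2.3.* (a) Let $G(t)=t^p+c_0t^{p-1}\cos t$ and $\kappa=\min\{1,(p-|c_0|)/2\}$. Since

$$tG'(t)/G(t)=p-c_0\sin t+O(1/t),$$

there is $t_*>0$ such that $G(t)/t^\kappa$ is positive and increasing on $[t_*,\infty)$. Let $\phi_1=G$ on this half-line, and $\phi_1(t)=G(t_*)(t/t_*)^\kappa$ on $[0,t_*]$. Then $\phi_1\in\mathcal A$, and $b(x)=G(|x|)-\phi_1(|x|)$ is bounded.

The local specification is the one defined by this $b$ and by

$$\phi(t)=\phi_1(t)+2dJ\,t^r,\qquad V(t,u)=(t+u)^r-t^r-u^r .$$

For $r\ge2$, the function $V(\cdot,u)$ is non-negative, convex and zero at $0$, so (A2) holds. Since $\phi\ge\phi_1$, the radius $\sigma_0$ is bounded independently of $J$. So $J_0$ can be chosen independently of $J$. As $V(1,u)$ grows polynomially, Theorem 2.2(a) applies.

(b) Assumptions (A1) and (A2) hold with $\kappa=\min(1,p,\alpha)$, and $\sigma_0=1$. As $u\to\infty$, equation (2.1) gives $\sigma(u)\to0$ and then $\sigma(u)^\alpha e^{u^\alpha}\to1$. Hence

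$$\Phi(u)=u^p+\frac Q\alpha u^\alpha+o(1).$$

With $\beta=\max(p,\alpha)$, we get $u_k\asymp k^{1/\beta}$. The mean value theorem, applied to $u^p+\frac Q\alpha u^\alpha$, then gives $\ell_k\asymp k^{1/\beta-1}$ for large $k$. So (2.3) holds exactly when $\beta\ge1$, and (2.4) holds exactly when $\beta\ge2$. ∎

## References

[BCC] L. Bertini, N. Cancrini and F. Cesi, The spectral gap for a Glauber-type dynamics in a continuous gas, *Ann. Inst. H. Poincaré Probab. Statist.* 38 (2002).

[BG] S. Bobkov and F. Götze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, *J. Funct. Anal.* 163 (1999).

[BGL] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[BH] T. Bodineau and B. Helffer, The log-Sobolev inequality for unbounded spin systems, *J. Funct. Anal.* 166 (1999).

[BQZZ] E. Bou Dagher, Y. Qiu, B. Zegarlinski and M. Zhang, Spectral gap inequalities on nilpotent Lie groups in infinite dimensions, arXiv:2211.14188.

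[C] F. Cesi, Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields, *Probab. Theory Related Fields* 120 (2001).

[DPP] P. Dai Pra, A. M. Paganoni and G. Posta, Entropy inequalities for unbounded spin systems, *Ann. Probab.* 30 (2002).

[HK] P. Hajłasz and P. Koskela, Sobolev met Poincaré, *Mem. Amer. Math. Soc.* 145 (2000), no. 688.

[HM] C. Henderson and G. Menz, Equivalence of a mixing condition and the LSI in spin systems with infinite range interaction, arXiv:1410.3924.

[HZ] W. Hebisch and B. Zegarlinski, Coercive inequalities on metric measure spaces, *J. Funct. Anal.* 258 (2010).

[IP] J. Inglis and I. Papageorgiou, Log-Sobolev inequalities for infinite-dimensional Gibbs measures with non-quadratic interactions, arXiv:1401.3219.

[J] D. Jerison, The Poincaré inequality for vector fields satisfying Hörmander's condition, *Duke Math. J.* 53 (1986).

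[KoP] R. Kotecký and D. Preiss, Cluster expansion for abstract polymer models, *Comm. Math. Phys.* 103 (1986).

[KP] T. Konstantopoulos and I. Papageorgiou, The log-Sobolev inequality for spin systems of higher order interactions, arXiv:1906.11980.

[L] M. Ledoux, Logarithmic Sobolev inequalities for unbounded spin systems revisited, *Séminaire de Probabilités XXXV*, Springer, 2001.

[M] B. Muckenhoupt, Hardy's inequality with weights, *Studia Math.* 44 (1972).

[P1] I. Papageorgiou, The logarithmic Sobolev inequality in infinite dimensions for unbounded spin systems on the lattice with non quadratic interactions, arXiv:0901.1403.

[P2] I. Papageorgiou, The logarithmic Sobolev inequality for Gibbs measures on infinite product of Heisenberg groups, arXiv:0901.1482.

[SZ] D. Stroock and B. Zegarlinski, The equivalence of the logarithmic Sobolev inequality and the Dobrushin–Shlosman mixing condition, *Comm. Math. Phys.* 144 (1992).

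[Y] N. Yoshida, The equivalence of the log-Sobolev inequality and a mixing condition for unbounded spin systems on the lattice, *Ann. Inst. H. Poincaré Probab. Statist.* 37 (2001).

[Z] B. Zegarlinski, The strong decay to equilibrium for the stochastic dynamics of unbounded spin systems on a lattice, *Comm. Math. Phys.* 175 (1996).
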